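\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\g}{\mathfrak g}
\newcommand{\s}{\mathfrak s}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\gmr}{gmr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\bmr}{\underline{\mathrm{mr}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{COMPLEMENTARY MINIMAL RANKS: A CONVERSE TO WOERDEMAN'S FORMULA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimal ranks of matching triangular parts of an $N\times N$
matrix and its inverse add up to $N$. We replace the triangular
parts by arbitrary linear data, over $\R$ or $\C$, and ask when the
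sum is the same for all invertible matrices. Unless both terms are
constant, this forces the sum to be $N$ and the data to be
triangular, up to changes of basis and redundant constraints. Over
$\C$ we also show that every linear structure and its dual satisfy
the formula as an inequality, provided that one of the two minimal
ranks is replaced by its border version.
\end{abstract}

\noindent{\bf MR Classification:} 15A09, 15A83, 15A30, 17B70.

\section{Introduction}

Our starting point is a theorem of Woerdeman (\cite{W1};
\cite[Theorem 2.1]{W}), which holds over any field.

{\it Partition an invertible $N\times N$ matrix $T$ into blocks
$T_{ij}$ of size $\nu_i\times\mu_j$, and $T^{-1}$ into blocks $S_{ij}$
of size $\mu_i\times\nu_j$, where $\nu_i,\mu_i\ge0$. Then}
\begin{equation}\label{W}
\min\rank\begin{pmatrix}T_{11}&?&\cdots&?\\ T_{21}&T_{22}&\cdots&?\\
\vdots&&\ddots&\vdots\\ T_{n1}&T_{n2}&\cdots&T_{nn}\end{pmatrix}
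+\min\rank\begin{pmatrix}?&?&\cdots&?\\ S_{21}&?&\cdots&?\\
\vdots&\ddots&\ddots&\vdots\\ S_{n1}&\cdots&S_{n,n-1}&?\end{pmatrix}=N.
\end{equation}

Are there other formulas of this kind? One could try other patterns,
or let the unknown part be symmetric or Toeplitz. One could also use
unrelated structures for $T$ and $T^{-1}$, and allow a constant other
than $N$. To cover all of these, put
$$\mr_U(T)=\min\{\rank(T-u):u\in U\}$$
for a linear space $U$ of $N\times N$ matrices. The question is for
which $U$, $V$ and $c$ one has
\begin{equation}\label{sum}
\mr_U(T)+\mr_V(T^{-1})=c\qquad\hbox{for all invertible }T.
\end{equation}
Section 2 gives the answer over $\R$ and $\C$. Either both terms are
constant, for a trivial reason, or $c=N$ and in suitable bases the two
terms are those of (\ref{W}).

Formula (\ref{W}) contains the nullity theorem of \cite{Gu} and
\cite{FM}, which was extended to principal pivot transforms in
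\cite{Br}. These results all concern submatrices. The closest work we
know on arbitrary linear spaces describes those whose set of inverses
is again linear, and leads to Jordan algebras (see \cite{Je},
\cite{DV}). It concerns the matrices with $\mr_U(T)=0$. We are not
aware of an earlier converse to (\ref{W}) for linear spaces.

In Section 3 we show what remains of (\ref{W}) for an arbitrary complex
space $U$ and its orthogonal complement $V$ under the trace. The sum
is at most $N$ if the second term is replaced by the border minimal
rank. In particular, the two generic minimal ranks add up to at most
$N$.

\section{Linear structures with complementary minimal ranks}

In this section $\F$ is $\R$ or $\C$. Let $H$ and $H'$ be two copies
of $\F^N$. We view $T$ and the elements of $U$ as maps $H\to H'$, and
the elements of $V$ as maps $H'\to H$. Given decompositions
$H=H_1\oplus\cdots\oplus H_n$ and $H'=H_1'\oplus\cdots\oplus H_n'$, with
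zero summands allowed, put
\begin{align*}
\mathcal U&=\{u: uH_j\subseteq H_1'+\cdots+H_{j-1}'\hbox{ for all }j\},\\
\mathcal V&=\{v: vH_j'\subseteq H_1+\cdots+H_j\hbox{ for all }j\}.
\end{align*}
We call $(\mathcal U,\mathcal V)$ a {\it triangular pair} and
$\mathcal U$ a {\it triangular space}. Formula (\ref{W}) says that
$\mr_{\mathcal U}(T)+\mr_{\mathcal V}(T^{-1})=N$. Note that
$\mathcal V=\mathcal U^\perp$, where
$$U^\perp=\{v:\tr(vu)=0\hbox{ for all }u\in U\}.$$
A {\it strip} is the space of all matrices whose range lies in a given
subspace, or of all matrices whose kernel contains a given subspace.
In suitable bases this means that some full rows, or some full columns,
are unknown. A strip $U$ is a triangular space, and $\mr_U$ is constant
on the invertible matrices.

\begin{theorem}\label{main}
Let $U$ and $V$ be linear spaces of $N\times N$ matrices over $\R$ or
$\C$. Then {\rm(\ref{sum})} holds for some $c$ if and only if one of
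the following is true.
\begin{itemize}
\item[\rm(i)] Both $U$ and $V$ are strips.
\item[\rm(ii)] There is a triangular pair $(\mathcal U,\mathcal V)$
with $U\subseteq\mathcal U$ and $V\subseteq\mathcal V$, such that
$\mr_U=\mr_{\mathcal U}$ and $\mr_V=\mr_{\mathcal V}$ on all invertible
matrices.
\end{itemize}
In case {\rm(ii)} we have $c=N$.
\end{theorem}

The inclusions in (ii) may be strict, because a constraint can be
redundant.

\medskip
{\bf Example.} Let $N=3$, and specify only the lower left $2\times2$
block $C$ of an invertible $T$. This is a triangular pattern with
minimal rank equal to $\rank C$. Some entry $c_{ij}$ is nonzero. Append
to $C$ its $j$th column divided by $c_{ij}$, and put on top $t_{13}$
times the $i$th row of the result. This completion has the same rank
as $C$ and has $t_{13}$ in its upper right corner. So specifying
$t_{13}$ as well never changes the minimal rank.

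\medskip
The proof of Theorem \ref{main} rests on the fact that, under
(\ref{sum}), each term is unchanged both by $T\mapsto T+u$ and by
$T^{-1}\mapsto T^{-1}+v$. These moves generate a Lie group, and outside
case (i) we will show that this group is unipotent. We need one result
from Lie theory, the description of the orbits on an abelian
nilradical.

\begin{theorem}\label{RRS}{\rm\cite{RRS}}
Let $\s=\s_{-1}\oplus\s_0\oplus\s_1$ be a graded complex simple Lie
algebra with $\s_1\ne0$, and let $S_0$ be the connected group of inner
automorphisms with Lie algebra $\s_0$. There are mutually commuting
$\mathfrak{sl}_2$-triples $(e_i,[e_i,f_i],f_i)$, $1\le i\le r$, with
$e_i\in\s_1$ and $f_i\in\s_{-1}$, such that every element of $\s_1$ is
$S_0$-conjugate to some $e_1+\cdots+e_i$, and every element of
$\s_{-1}$ to some $f_1+\cdots+f_j$, where $0\le i,j\le r$.
\end{theorem}

The triples are those of a maximal set of mutually orthogonal long
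roots of $\s_1$. Our first lemma starts from the Schur complement
identity familiar from the theory of spaces of bounded rank
\cite{Fl}.

\begin{lemma}\label{strip}
Let $m\ge1$, and let $\mathcal X$ be a linear space of rectangular
matrices of rank at most $m$. Write $\bar X$ for the $d\times d$
submatrix of $X$ in a fixed position. Suppose that for each invertible
$d\times d$ matrix $\tau$ there is $X\in\mathcal X$ with
$\dim\ker(\tau-\bar X)\ge m$. Then either the ranges of all
$X\in\mathcal X$ lie in one subspace of dimension $m$, or their kernels
contain one subspace of codimension $m$.
\end{lemma}

{\bf Proof.} Since $\rank\bar X\le m$, the matrix $\tau-\bar X$ in the
hypothesis has rank exactly $d-m$. So the map $(X,Y)\mapsto\bar X+Y$,
with $X\in\mathcal X$ and $Y$ in the manifold of matrices of rank
$d-m$, covers an open set. By Sard's theorem it is a submersion at some
point. The tangent space to that manifold at $Y$ consists of the
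matrices that send $\ker Y$ into $\ran Y$. Hence the matrices $\bar X$
induce all linear maps $\ker Y\to\F^d/\ran Y$. After changes of basis we
may therefore write
$$X=\begin{pmatrix}A&B\\ C&D\end{pmatrix},$$
where the entries of the $m\times m$ block $A$ are independent linear
forms on $\mathcal X$. In particular, $\det A$ is a prime in the ring of
polynomials on $\mathcal X$.

Let $A^\#$ be the adjugate of $A$. The bound on the rank gives
$CA^\#B=(\det A)D$. All $2\times2$ minors of $A^\#$ are divisible by
$\det A$. Thus for each column $b$ of $B$ and each row $c$ of $C$,
$$(A^\#b)(cA^\#)\equiv(cA^\#b)A^\#\equiv0\pmod{\det A}.$$
It follows that $\det A$ divides all entries of $CA^\#$ or all entries
of $A^\#B$. In the first case, comparing degrees gives
$CA^\#=(\det A)M$ with $M$ constant, so $C=MA$ and $D=MB$. In the second
case $B=AM$ and $D=CM$ with $M$ constant. These are the two
alternatives. $\square$

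\medskip
For the next three lemmas assume (\ref{sum}), and put $m=N-c$. For
invertible $T$ let
$$\alpha(T)=\max_{u\in U}\dim\ker(T-u),\qquad
\beta(T)=\max_{v\in V}\dim\ker(T^{-1}-v),$$
so that (\ref{sum}) reads
\begin{equation}\label{ab}
\alpha(T)+\beta(T)=N+m.
\end{equation}
Let $\rho$ and $\sigma$ be the largest ranks occurring in $U$ and $V$.
They are the largest values of $\alpha$ and $\beta$, respectively. So if
$\alpha$ is not constant, then
\begin{equation}\label{big}
\rho+\sigma>N+m.
\end{equation}

Let $W=H\oplus H'$. We identify $u$ and $v$ with the operators
$\left(\begin{smallmatrix}0&0\\ u&0\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&v\\ 0&0\end{smallmatrix}\right)$ on $W$. Then
$U$ and $V$ generate a graded Lie algebra
$$\g=\g_{-1}\oplus\g_0\oplus\g_1,\qquad U\subseteq\g_1,\quad V\subseteq\g_{-1},$$
in which $\g_1$ consists of maps $H\to H'$, $\g_{-1}$ of maps $H'\to H$,
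and $\g_0$ of block diagonal operators. This is the usual passage from
a Jordan pair \cite{Lo} to a graded Lie algebra. Let
$\Gamma_0\subseteq\Gamma$ be the connected Lie subgroups of $GL(W)$ with
Lie algebras $\g_0$ and $\g$. Write $G(T)=\{(x,Tx):x\in H\}$ for the
graph of $T$.

\begin{lemma}\label{inv}
If $T$ and $T'$ are invertible and $gG(T)=G(T')$ for some
$g\in\Gamma$, then $\alpha(T)=\alpha(T')$ and $\beta(T)=\beta(T')$.
\end{lemma}

{\bf Proof.} For a word $\omega=(u_1,v_1,\ldots,u_l,v_l)\in(U\times V)^l$
put
$$\psi_l(\omega)=e^{v_l}e^{u_l}\cdots e^{v_1}e^{u_1}.$$
These products form a subgroup $\Gamma'$ of $\Gamma$. The
$\Gamma'$-conjugates of $U$ and $V$ span a subspace of $\g$ that is
stable under brackets with $U$ and $V$, and so they span $\g$. Choose a
real basis $g_iX_ig_i^{-1}$ of $\g$ with $g_i\in\Gamma'$ and
$X_i\in U\cup V$. The map $(t_i)\mapsto\prod g_ie^{t_iX_i}g_i^{-1}$ into
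$\Gamma$ is a local diffeomorphism at $0$. Therefore $\Gamma'=\Gamma$,
and some $\psi_l$ is a submersion on a nonempty open set.

Call a word {\it good for $T$} if each of the successive products
$e^{u_1}$, $e^{v_1}e^{u_1},\ldots$ takes $G(T)$ to the graph of an
invertible matrix. This asks that finitely many polynomials in
$\omega$ do not vanish, and it holds at $\omega=0$. So the good words of
each length form a dense open set. A step $e^u$ adds $u$ to the matrix
and preserves $\alpha$. A step $e^v$ adds $v$ to its inverse and
preserves $\beta$. By (\ref{ab}), a good word preserves both.

The products of the words that are good for $T'$ include a nonempty
open subset $\Omega$ of $\Gamma$. Since $\Gamma'=\Gamma$, the open set
$\psi_k^{-1}(\Omega g)$ is nonempty for some $k$. It contains a word
$\omega$ that is good for $T$. Then
$\psi_k(\omega)G(T)=\psi_l(\omega')G(T')$ for a word $\omega'$ that is good
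for $T'$, and the lemma follows. $\square$

\begin{lemma}\label{eig}
Assume {\rm(\ref{big})}. For all $u\in U$, $v\in V$ and
$\gamma\in\Gamma_0$, the product $u\,\gamma v\gamma^{-1}$ has at most $m$
nonzero complex eigenvalues, counted with algebraic multiplicity. In
particular, $m\ge0$.
\end{lemma}

{\bf Proof.} A small perturbation cannot lower the number of nonzero
eigenvalues, so we may assume that $\rank u=\rho$ and $\rank v=\sigma$.
Put $w=\gamma v\gamma^{-1}\in\g_{-1}$, and let $k$ be the number of nonzero
eigenvalues of $uw$. The Fitting decompositions of $wu$ on $H$ and of
$uw$ on $H'$ give
$$u=u_1\oplus u_0,\qquad w=w_1\oplus w_0,$$
where $u_1,w_1$ are invertible of size $k$ and $w_0u_0$ is nilpotent.
From $[[u(wu)^j,w],u]=2u(wu)^{j+1}$ we see that $uf(wu)\in\g_1$ for every
polynomial $f$ over $\F$. Choose $f$ with
$f(wu)=((w_1u_1)^{-1}-I)\oplus0$. This gives
$$z=(w_1^{-1}-u_1)\oplus0\in\g_1.$$

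The matrices $u_0,w_0$ have size $N-k$ and ranks $\rho-k$, $\sigma-k$.
Choose integers $0\le p\le\rho-k$ and $0\le q\le\sigma-k$ with
$$p+q=\min(N-k,\ \rho+\sigma-2k).$$
Take generic subspaces $P$ and $Q$ of dimensions $p$ and $q$ in the
domains of $u_0$ and $w_0$. Then $P+w_0Q$ and $u_0P+Q$ both have
dimension $p+q$. So there is an invertible $T_0$ such that $T_0=u_0$ on
$P$ and $T_0^{-1}=w_0$ on $Q$.

For $T=u_1\oplus T_0$ we have $\alpha(T)\ge k+p$. The matrix
$T+z=w_1^{-1}\oplus T_0$ is invertible, and its inverse agrees with $w$
on a subspace of dimension $k+q$. As $\gamma$ is block diagonal,
$\gamma^{-1}e^zG(T)$ is the graph of an invertible $T'$ whose inverse
agrees with $v$ on a subspace of dimension $k+q$. By Lemma \ref{inv},
$$N+m=\alpha(T)+\beta(T')\ge2k+p+q=\min(N+k,\ \rho+\sigma).$$
Now (\ref{big}) gives $k\le m$. $\square$

\medskip
Call a subspace of $W$ {\it graded} if it is the sum of its
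intersections with $H$ and $H'$. Fix a maximal chain
\begin{equation}\label{chain}
0=W_0\subset W_1\subset\cdots\subset W_s=W
\end{equation}
of graded subspaces invariant under $U$ and $V$. For a factor
$E=W_j/W_{j-1}$, let $\rho_E$ and $\sigma_E$ be the largest ranks of the
operators that $U$ and $V$ induce on $E$.

\begin{lemma}\label{factor}
Assume {\rm(\ref{big})}. Then $\min(\rho_E,\sigma_E)\le m$ for every
factor $E$.
\end{lemma}

{\bf Proof.} We may suppose that $\rho_E,\sigma_E\ge1$. By Lemma
\ref{eig} it suffices to find $u,v,\gamma$ such that
$u\,\gamma v\gamma^{-1}$ has at least $\min(\rho_E,\sigma_E)$ nonzero
eigenvalues on $E$.

First let $\F=\C$. Let $\s$ be the image of $\g$ in ${\rm End}(E)$, and
let $\varepsilon$ be the operator on $E$ induced by the projection onto
$H'$ along $H$. The Lie algebra $\s+\C\varepsilon$ acts irreducibly, so
it is reductive and its center consists of scalars. Since
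$[\varepsilon,u]=u$ and $[\varepsilon,v]=-v$, its derived algebra is $\s$.
Thus $\s$ is semisimple and acts irreducibly, and $\varepsilon$ differs
by a scalar from a semisimple element of $\s$. This element has a
nonzero component in every simple ideal, because $\s_1$ and $\s_{-1}$
generate $\s$. The space $E$ is a tensor product of nontrivial modules
over those ideals. If there were two or more ideals, $\varepsilon$ would
have at least three eigenvalues. Hence $\s$ is simple.

Apply Theorem \ref{RRS}, and note that $\Gamma_0$ maps onto $S_0$. For
$i\ne j$ we have $e_if_j=f_je_i$. The left side vanishes on the
$H$-part of $E$ and the right side on the $H'$-part, so both are zero.
Put $e^{(i)}=e_1+\cdots+e_i$ and $f^{(i)}=f_1+\cdots+f_i$. These operators
have square zero, so the $\mathfrak{sl}_2$ relations give
$$e^{(i)}f^{(i)}e^{(i)}=e^{(i)},\qquad f^{(i)}e^{(i)}f^{(i)}=f^{(i)}.$$
With $l=\min(i,j)$, it follows that $e^{(i)}f^{(j)}=e^{(l)}f^{(l)}$ is an
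idempotent whose rank is $\rank e^{(l)}=\rank f^{(l)}$. Choose $u$ and
$v$ of ranks $\rho_E$ and $\sigma_E$ on $E$, and
$\gamma_1,\gamma_2\in\Gamma_0$ conjugating them on $E$ to $e^{(i)}$ and
$f^{(j)}$. Then $\gamma=\gamma_1^{-1}\gamma_2$ has the required property.

Now let $\F=\R$. The complexification of $E$ is an irreducible graded
module, or a sum of two complex conjugate ones. In the latter case the
largest ranks on each summand are $\rho_E/2$ and $\sigma_E/2$. The
preceding two paragraphs do not use (\ref{sum}), so they give a suitable
complex triple $(u,v,\gamma)$ for each summand. The triples unsuitable
for a summand form a proper complex analytic subset of the connected
complexification of $U\times V\times\Gamma_0$. The union of these
subsets cannot contain all real triples, and a real triple outside it
has the required property. $\square$

\medskip
{\bf Proof of Theorem \ref{main}.} Each of (i) and (ii) implies
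(\ref{sum}), the latter by (\ref{W}). Conversely, assume (\ref{sum}).

\smallskip
{\it Case 1: $\alpha$ is constant.} Then $\alpha=\rho$ and
$\beta=\sigma$. We show that $U$ is a strip; the argument for $V$ is the
same. We may assume $\rho\ge1$. By Lemma \ref{strip}, and after
transposing if necessary, all $u\in U$ map into one subspace $Q$ of
dimension $\rho$. Suppose that $U$ does not contain all such maps. Then
some nonzero $z:Q\to H$ satisfies $\tr(uz)=0$ for all $u\in U$. Choose a
subspace $P\supseteq\ran z$ of dimension $\rho$, and an invertible $T$
with $TP=Q$ and $\tr(Tz)\ne0$. Some $u\in U$ agrees with $T$ on a
subspace of dimension $\rho$, which must be $T^{-1}Q=P$. Then
$\tr(uz)=\tr(Tz)\ne0$, a contradiction. So (i) holds.

\smallskip
In the remaining cases (\ref{big}) holds, and $m\ge0$ by Lemma
\ref{eig}.

\smallskip
{\it Case 2: $\alpha$ is not constant and $m=0$.} By Lemma
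\ref{factor}, on each factor $E$ one of $U$ and $V$ acts as zero. If it
is $U$, every subspace of the $H$-part of $E$ is invariant, and if that
part is zero then every subspace of $E$ is invariant. The same applies
to $V$ and the $H'$-part. Hence all factors have dimension one.

So $W$ has an ordered basis of vectors from $H\cup H'$ in which $U$ and
$V$ are strictly upper triangular. Group consecutive basis vectors into
spaces $H_1,H_1',H_2,H_2',\ldots$, in this order. We obtain a triangular
pair with $U\subseteq\mathcal U$ and $V\subseteq\mathcal V$. Then
$\mr_U\ge\mr_{\mathcal U}$ and $\mr_V\ge\mr_{\mathcal V}$. The sums in
(\ref{W}) and (\ref{sum}) are both $N$, so both inequalities are
equalities on invertible matrices. This is (ii).

\smallskip
{\it Case 3: $\alpha$ is not constant and $m\ge1$.} We derive a
contradiction. Split (\ref{chain}) as $W_i=E_1\oplus\cdots\oplus E_i$,
where $E_i=K_i\oplus K_i'$ with $K_i\subseteq H$ and $K_i'\subseteq H'$.
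Fix bases of all $K_i$ and $K_i'$. Choose $j$ with $\dim E_j$ largest,
and put
$$h=\dim K_j,\qquad h'=\dim K_j',\qquad d=\max(0,\ h+h'-N).$$
Let $P\subseteq K_j$ and $Q\subseteq K_j'$ each be spanned by $d$ basis
vectors. There remain $N-d$ basis vectors in each of $H$ and $H'$, and
no $E_i$ contains more than $N-d$ of these $2(N-d)$ vectors. By Hall's
theorem, those in $H$ can be matched with those in $H'$ so that partners
never lie in the same $E_i$.

Given an invertible $\tau:P\to Q$, define $T$ by $\tau$ on $P$ and by the
matching on the remaining basis vectors. From each matched pair select
the vector that lies in the later $E_i$. Let $D_i\subseteq K_i$ and
$D_i'\subseteq K_i'$ be the spans of the selected vectors, so that
$\sum(\dim D_i+\dim D_i')=N-d$.

For a subspace $X\subseteq W$, let $\gr_iX$ be the projection of
$X\cap W_i$ to $E_i$. Then $\dim X=\sum\dim\gr_iX$ and
$\gr_i(X\cap Y)\subseteq\gr_iX\cap\gr_iY$. We have
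$$\gr_iG(T)=D_i\oplus D_i'\quad(i\ne j),\qquad
\gr_jG(T)=D_j\oplus D_j'\oplus G(\tau).$$
Indeed, the right sides are contained in the left sides and their
dimensions add up to $N$. Likewise, for $u\in U$ the space $\gr_iG(u)$ is
the graph of the induced map $u_i:K_i\to K_i'$.

For $i\ne j$, the space $\gr_iG(T)\cap G(u_i)$ projects injectively into
$D_i$. For $i=j$, the kernel of its projection to $D_j$ embeds in
$\ker(\tau-\bar u)$, where $\bar u$ is the block of $u_j$ from $P$ to $Q$.
Since $\dim\ker(T-u)=\dim(G(T)\cap G(u))$, we get
$$\dim\ker(T-u)\le\sum_i\dim D_i+\dim\ker(\tau-\bar u).$$
Exchanging $H$ and $H'$ gives, for $v\in V$,
$$\dim\ker(T^{-1}-v)\le\sum_i\dim D_i'+\dim\ker(\tau^{-1}-\bar v).$$
By (\ref{ab}), for every $\tau$ there are thus $u\in U$ and $v\in V$ with
$$\dim\ker(\tau-\bar u)+\dim\ker(\tau^{-1}-\bar v)\ge d+m.$$
Each term is at most $d$, so each is at least $m$. In particular,
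\begin{equation}\label{giant}
h+h'-N=d\ge m.
\end{equation}

By Lemma \ref{factor}, one of the spaces induced by $U$ and $V$ on $E_j$
has all ranks at most $m$. By symmetry, say it is the first. Lemma
\ref{strip} applies to it. If all $u_j$ map into a subspace $R$ of
dimension $m$, then $K_j\oplus R$ is invariant in the factor, so $h'=m$.
If all $u_j$ vanish on a subspace of codimension $m$ in $K_j$, that
subspace is invariant in the factor, so $h=m$. With (\ref{giant}) this
gives $(h,h')=(N,m)$ or $(h,h')=(m,N)$.

Suppose that $(h,h')=(N,m)$. Then $K_i=0$ for $i\ne j$. Every $u\in U$
maps $H$ into $K_1'+\cdots+K_j'$, and every $v\in V$ vanishes on
$K_1'+\cdots+K_{j-1}'$. Hence $\rho+\sigma\le N+m$, contrary to
(\ref{big}). The case $(h,h')=(m,N)$ is symmetric. $\square$

\begin{corollary}
Let $\F$ be $\R$ or $\C$, and suppose that {\rm(\ref{sum})} holds. If
$V=U^\perp$, or if $U$ contains an invertible matrix, then $U$ is a
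triangular space.
\end{corollary}

{\bf Proof.} Strips are triangular, so assume (ii). If $V=U^\perp$, then
$\dim U+\dim V=N^2=\dim\mathcal U+\dim\mathcal V$, and so $U=\mathcal U$. If
$U$ contains an invertible matrix, the invertible matrices are dense in
$\mathcal U$. Each of them has $\mr_U=\mr_{\mathcal U}=0$ and therefore
lies in $U$. $\square$

\medskip
For instance, let $N\ge2$ and let $U$ be the space of diagonal,
symmetric or Toeplitz matrices. None of these is triangular, so no space
$V$ and no constant $c$ satisfy (\ref{sum}).

The plus sign in (\ref{sum}) matters. The nullity theorem can also be
read as saying that a {\it difference} of two minimal ranks is constant,
and in that form it has relatives that are not triangular. If $U$ is
the space of symmetric matrices, then $\mr_U(T)=\frac12\rank(T-T^\top)$,
and hence $\mr_U(T)=\mr_U(T^{-1})$. We do not classify identities of
this second type.

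\section{Generic and border minimal ranks}

We now ask what is left of (\ref{W}) when $U$ is arbitrary and
$V=U^\perp$. Let $\F=\C$, and let $R_k$ be the set of $N\times N$
matrices of rank at most $k$. The {\it border minimal rank} $\bmr_U(T)$
is the least $k$ such that $T$ lies in the closure of $U+R_k$. This set
is constructible, so its Euclidean and Zariski closures agree. The
{\it generic minimal rank} $\gmr(U)$ is the least $k$ for which $U+R_k$
is dense. Both $\mr_U$ and $\bmr_U$ equal $\gmr(U)$ on a dense Zariski
open set. For a pattern, $\gmr(U)$ is the generic completion rank
studied in \cite{BBS}.

\begin{theorem}\label{border}
For every linear space $U$ of complex $N\times N$ matrices and every
invertible $T$,
$$\mr_U(T)+\bmr_{U^\perp}(T^{-1})\le N.$$
\end{theorem}

The proof follows a curve of pairs $(X,tX^{-1})$ as $t\to0$. This
imitates the central path of semidefinite programming, whose limit
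satisfies the complementarity inequality $\rank X+\rank Y\le N$ (see
\cite{AHO}). There positivity keeps the path bounded. Here we need a
different argument, and it bounds only $X$.

Define the linear surjection $\pi:\C^{N\times N}\to U^*$ by
$\pi(Y)(u)=\tr(Yu)$. Its kernel is $U^\perp$. For invertible $X\in T+U$
put $\phi(X)=\pi(X^{-1})$. Thus $\phi$ is the differential of $\log\det$
on $T+U$. Let $Z\subseteq U^*$ be the Zariski closure of its image, which
is an irreducible variety. The next lemma is a version of the classical
linearity of the fibers of a Gauss map (see \cite{GH}).

\begin{lemma}\label{fiber}
The variety $Z$ is a cone. It has a dense Zariski open set $Z^\circ$ of
smooth points such that, for $\eta\in Z^\circ$, the fiber
$\phi^{-1}(\eta)$ is a nonempty union of cosets of $U_\eta$, where
$U_\eta\subseteq U$ is the annihilator of the tangent space to $Z$ at
$\eta$.
\end{lemma}

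{\bf Proof.} By generic smoothness, choose $Z^\circ$ inside the image of
$\phi$ so that $d\phi_X$ maps onto the tangent space at $\eta$ whenever
$\phi(X)=\eta\in Z^\circ$. The form
$$d\phi_X(u)(u')=-\tr(X^{-1}uX^{-1}u')$$
is symmetric, so $\ker d\phi_X=U_\eta$. The fiber is therefore a manifold
with the same tangent space $U_\eta$ at every point. So it contains a
neighborhood of $X$ in $X+U_\eta$.

For $u\in U_\eta$, the nonzero polynomial $q(s)=\det(X+su)$ then
satisfies $q'=\eta(u)q$. Hence $\eta(u)=0$ and $q$ is constant. All of
$X+U_\eta$ thus consists of invertible matrices, and $\phi=\eta$ there by
analytic continuation. Finally, since $\eta$ vanishes on $U_\eta$, the
vector $\eta$ is tangent to $Z$ at $\eta$. The radial vector field is thus
tangent to $Z^\circ$, and $Z$ is a cone. $\square$

\medskip
{\bf Proof of Theorem \ref{border}.} Let $r=\mr_U(T)$, and let $C$ be the
Zariski closure of $\pi(R_{N-r})$. The closure of $U^\perp+R_{N-r}$ is
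$\pi^{-1}(C)$, and $\pi(T^{-1})\in Z$. So it suffices to prove that
$Z\subseteq C$.

Let $K$ be an algebraic closure of the function field of $Z$, and let
$\theta\in U^*\otimes K$ be the generic point of $Z$. A complex polynomial
vanishes at $\theta$ exactly when it vanishes on $Z$. The tangent space to
$Z$ at $\theta$ consists of the vectors $\delta\theta$, where $\delta$ runs
over the $\C$-derivations of $K$. Let $L$ be the algebraically closed
field of Puiseux series in $t$ over $K$, and let $O\subset L$ be the ring
of series without negative powers.

Since $Z$ is a cone, $\theta/t$ is also a generic point of $Z$, and
$U_{\theta/t}=U_\theta\otimes_KL$. Lemma \ref{fiber} remains valid over
any algebraically closed extension of $\C$. So there is
$x\in U\otimes L$ such that $X=T+x$ is invertible and
\begin{equation}\label{path}
\pi(tX^{-1})=\theta.
\end{equation}
Moreover, we may change $x$ by any element of $U_\theta\otimes_KL$.

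We claim that $x$ can be chosen with entries in $O$. For every
$\C$-derivation $D$ of $L$, Jacobi's formula and (\ref{path}) give
$$\theta(Dx)=t\,\frac{D(\det X)}{\det X}.$$
Let $D$ be either $t\,d/dt$, or a derivation $\delta$ of $K$ applied to
the coefficients. Neither lowers the order of a series, so
$\theta(Dx)\in tO$. The first choice gives
$t\frac{d}{dt}\theta(x)\in tO$, whence $\theta(x)\in O$. The second then
gives
$$(\delta\theta)(x)=\delta(\theta(x))-\theta(\delta x)\in O.$$
Thus the coefficient of each negative power of $t$ in $x$ is annihilated
by all $\delta\theta$, and so lies in $U_\theta$. Deleting these finitely
many terms proves the claim.

The $r\times r$ minors have no common zero on $T+U$. By the
Nullstellensatz they have none over $K$ either. Applying this to the
constant term of $X$, we find an $r\times r$ minor of $X$ that is a unit
of $O$. Hence $X=P(I_r\oplus X')Q$ with $P,Q\in GL_N(O)$. Put
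$$Y=Q^{-1}\big(0\oplus t(X')^{-1}\big)P^{-1}.$$
Then $\rank Y\le N-r$, and $tX^{-1}-Y$ has entries in $tO$. By
(\ref{path}), $\pi(Y)-\theta$ has coordinates in $tO$. If a complex
polynomial $f$ vanishes on $C$, then $f(\pi(Y))=0$, and taking constant
terms gives $f(\theta)=0$. Therefore $Z\subseteq C$. $\square$

\medskip
Taking $T$ generic, and then $T=I$, we obtain two consequences.

\begin{corollary}\label{gen}
Every linear space $U$ of complex $N\times N$ matrices satisfies
$\gmr(U)+\gmr(U^\perp)\le N$.
\end{corollary}

\begin{corollary}
Let $U$ be a linear space of complex square matrices in which every
nonzero eigenvalue of every element has geometric multiplicity at most
$k$. Then there are matrices $Y_1,Y_2,\ldots$ of rank at most $k$ such
that $\tr u=\lim_{j\to\infty}\tr(Y_ju)$ for all $u\in U$.
\end{corollary}

For $k=0$ the second corollary is the fact that nilpotent matrices have
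trace zero. The following example shows the role of the hypotheses in
our two main theorems.

\medskip
{\bf Example.} Let $N\ge2$ and let $U$ be the space of skew-symmetric
matrices, so that $U^\perp$ is the space of symmetric matrices. If
$X\in T+U$, then $X+X^\top=T+T^\top$, and so
$\gmr(U)\ge\lceil N/2\rceil$. Similarly,
$\gmr(U^\perp)\ge\lfloor N/2\rfloor$. By Corollary \ref{gen},
$$\mr_U(T)+\mr_{U^\perp}(T^{-1})=N$$
for generic complex $T$, although $U$ is not triangular. Thus in Theorem
\ref{main} it is not enough to assume (\ref{sum}) for generic $T$.

Over $\R$, take $T=I+J$ with $J\ne0$ skew-symmetric. Every matrix in
$T+U$ is invertible, so $\mr_U(T)=N$, while $T^{-1}$ is not a limit of
symmetric matrices. Thus Theorem \ref{border} fails over $\R$.

\medskip
When $U^\perp+R_{N-r}$ is closed, where $r=\mr_U(T)$, Theorem
\ref{border} gives $\mr_U(T)+\mr_{U^\perp}(T^{-1})\le N$ with no border
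rank. We do not know whether this stronger inequality holds for every
complex linear space $U$, or whether Theorem \ref{main} holds over every
field.

\begin{thebibliography}{99}

\bibitem{AHO} F. Alizadeh, J.-P. A. Haeberly and M. L. Overton,
Complementarity and nondegeneracy in semidefinite programming,
{\it Math. Programming} 77 (1997), 111--128.

\bibitem{BBS} D. I. Bernstein, G. Blekherman and R. Sinn, Typical and
generic ranks in matrix completion, {\it Linear Algebra Appl.} 585
(2020), 71--104; arXiv:1802.09513.

\bibitem{Br} R. Brijder, The nullity theorem for principal pivot
transform, {\it Linear Algebra Appl.} 439 (2013), 3638--3642.

\bibitem{DV} R. A. Dinu and M. Vodi\v{c}ka, Self-inverse linear
subspaces of matrices, arXiv:2606.21214.

\bibitem{FM} M. Fiedler and T. L. Markham, Completing a matrix when
certain entries of its inverse are specified, {\it Linear Algebra
Appl.} 74 (1986), 225--237.

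\bibitem{Fl} H. Flanders, On spaces of linear transformations with
bounded rank, {\it J. London Math. Soc.} 37 (1962), 10--16.

\bibitem{GH} P. Griffiths and J. Harris, Algebraic geometry and local
differential geometry, {\it Ann. Sci. \'Ecole Norm. Sup.} 12 (1979),
355--452.

\bibitem{Gu} W. H. Gustafson, A note on matrix inversion, {\it Linear
Algebra Appl.} 57 (1984), 71--73.

\bibitem{Je} S. T. Jensen, Covariance hypotheses which are linear in
both the covariance and the inverse covariance, {\it Ann. Statist.} 16
(1988), 302--322.

\bibitem{Lo} O. Loos, {\it Jordan Pairs}, Lecture Notes in Math. 460,
Springer, 1975.

\bibitem{RRS} R. Richardson, G. R\"ohrle and R. Steinberg, Parabolic
subgroups with abelian unipotent radical, {\it Invent. Math.} 110
(1992), 649--671.

\bibitem{W1} H. J. Woerdeman, The lower order of lower triangular
operators and minimal rank extensions, {\it Integral Equations Operator
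Theory} 10 (1987), 859--879.

\bibitem{W} H. J. Woerdeman, A matrix and its inverse: revisiting
minimal rank completions, in {\it Recent Advances in Matrix and Operator
Theory}, Birkh\"auser, 2008; arXiv:math/0608130.

\end{thebibliography}

\end{document}
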